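\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\us}{u^\star}
\newcommand{\xs}{x^\star}
\newcommand{\ub}{\bar u}

\title{Global evolutionary stability of a life-history strategy\\
facing mutant populations of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider consumers that divide one season between feeding on an exhaustible
resource and laying eggs. They all start with the same energy, and the resource
is not renewed during the season. For this model, Bernhard, Grognard, Mailleret
and Akhmetzhanov constructed a strategy that is uninvadable by one mutant type,
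provided that the mutant is too rare to affect the resource.

We remove both restrictions on the mutants. For all positive values of the
parameters, this strategy yields strictly more eggs than the population average
in every population that does not consist of it alone. The mutants may use any
distribution of strategies and may make up any fraction of the population. The
advantage is at least a constant times the mean square distance to the strategy,
measured on cumulative feeding times.

It follows that the strategy is the only equilibrium, even among polymorphic
populations. If the number of consumers and the initial conditions are the same
in every season, selection converges weakly to it from every viable initial
distribution whose support contains it.

\medskip\noindent
\textbf{Key-words:} Evolutionarily Stable Strategy, Resource-Consumer Model,
Polymorphic Population, Differential Games, Replicator Dynamics
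\end{abstract}

\section{Introduction}
\subsection{Context and contribution}

When the individuals of a population share a resource, the best schedule of
feeding and reproduction for one of them depends on what the others do.
Akhmetzhanov, Grognard and Mailleret \cite{AGM} studied a seasonal model of this
situation and computed the schedule that maximizes the common fitness. Bernhard,
Grognard, Mailleret and Akhmetzhanov \cite{BGMA} observed that this collective
optimum can be invaded. Their main result is the construction, by the method of
characteristics, of another strategy $\us$, which they identify as an
evolutionarily stable strategy (ESS) in the sense of \cite{MSP}. The mutants they
consider all use the same strategy and have no effect on the resource.

This leaves several questions. Uninvadability by rare mutants does not say what
happens when mutants are numerous or of many types. It does not exclude other
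equilibria, and it does not imply that selection leads to $\us$. On a continuum
of strategies, these properties are known to be distinct \cite{CHR,vVS}. Mutants
forming a positive fraction of the population are considered in \cite{AGMB}, but
against a resident that keeps to the collective optimum. Yegorov et al.\
\cite{YGMHB} study a zero-sum game between a resident and a mutant cohort in a
related model of plant pathogens, and leave its complete analysis open.

There are general conditions for global results. In aggregative games with a
submodular structure, a strategy that resists one mutant resists any number of
them \cite{AFA,Lei}. In monotone, or stable, population games, equilibria have
strong uniqueness and stability properties \cite{LL,HS}. The present game is
neither submodular nor monotone, and even the problem of a single mutant need not
be concave (Section \ref{s:general}).

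The objective of this contribution is to show that $\us$ is nevertheless
\emph{globally} stable in the model of \cite{BGMA}, with no restriction on its
parameters. Theorem \ref{t:main} states that an individual using $\us$ beats the
average of every other population, with a quadratic lower bound on its advantage.
Thus $\us$ resists every community of mutants at every frequency, and it invades
every other resident population. This is a strong form of Hamilton's
unbeatability \cite{Ham}. We deduce that $\us$ is the only equilibrium
(Corollary \ref{c:unique}). We also determine exactly its basin of attraction
under selection, when the number of consumers and the initial conditions are the
same each season (Theorem \ref{t:sel}). We make no claim about the inter-seasonal
dynamics in which the numbers of consumers and of resource organisms vary.

The strategy $\us$ is that of \cite{BGMA}, but we prove all the properties of it
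that we use. Our proof is a dissipation inequality in the sense of Willems
\cite{Wil}, with storage functions modelled on generalized relative entropies
\cite{MMP}. The new ingredient is the choice of these functions: one for the
initial feeding phase, one for the rest of the season, and an inequality between
them at the junction.

\subsection{The model}

Let $n$ be the amount of resource and $p$ the energy of an individual. A strategy
is a measurable function $v:[0,T]\to[0,1]$, the proportion of time spent feeding.
Strategies that agree almost everywhere are identified, and $\cU$ is the set of
strategies. If the mean strategy of the population is $u$, an individual using
$v$ obeys
\[
\dot p=-ap+bnv\,,\qquad \dot n=-cnu\,,
\]
with $a,b,c>0$. Replacing $t$, $T$, $p$, $c$ by $at$, $aT$, $ap/b$, $c/a$ reduces
this to $a=b=1$, and multiplies all fitnesses by the same constant. From now on,
therefore,
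\begin{equation}\label{dyn}
\dot p=-p+nv\,,\quad p(0)=p_0\ge0\,,\qquad \dot n=-cnu\,,\quad n(0)=n_0>0\,.
\end{equation}
The fitness of the individual is the number of eggs it lays,
\[
J_m(u,v)=\int_0^T(1-v(t))\,p(t)\dd t\,.
\]

We compare strategies through their cumulative feeding times:
\[
\|v-w\|^2=\int_0^T\Bigl(\int_0^t(v(s)-w(s))\dd s\Bigr)^2\dd t\,.
\]
The primitives of strategies are $1$-Lipschitz. Hence convergence for this
distance is equivalent to uniform convergence of the primitives, and to
weak-$*$ convergence in $L^\infty$, and $\cU$ is compact. The function $J_m$ is
continuous on $\cU\times\cU$, because weak-$*$ convergence of $u$ and $v$ implies
uniform convergence of $n$ and $p$.

A \emph{population} is a Borel probability measure $\mu$ on $\cU$. We write $\E$
for the integral with respect to $\mu(\mathrm{d}v)$, and $\ub=\E v$ for the mean
strategy. To apply Fubini's theorem, we represent $v(t)$ by the upper left
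derivative of the primitive of $v$, which is Borel in $(v,t)$. Every individual
has its own energy $p$, given by (\ref{dyn}) with $u=\ub$. Finite groups of
consumers are the case of empirical measures.

Throughout, $\kappa$, $\kappa_i$ and $C$ are positive constants that depend only
on $(c,T,p_0,n_0)$. Differential relations hold for almost every $t$.

\section{The uninvadable strategy}
\subsection{Switch line and singular arc}

We recall the construction of \cite{BGMA}. In a monomorphic population using $u$,
the ratio $x=p/n$ and the adjoint variable $\lambda$ satisfy
\begin{equation}\label{xl}
\dot x=-x+(1+cx)u\,,\quad x(0)=x_0:=p_0/n_0\,,\qquad
\dot\lambda=\lambda-1+u\,,\quad\lambda(T)=0\,.
\end{equation}
Let $\hat t=T-\ln2$, and let $u^\sigma(x)=(2x-1)/(cx)$ be the singular control.
The function $x-1+u^\sigma(x)$ is increasing on $x>0$, negative at $1/2$ and
positive at $1$. Let $\bar x\in(1/2,1)$ be its zero. Then
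\begin{equation}\label{xbar}
2x-1\le cx(1-x)\qquad\text{for }0<x\le\bar x\,.
\end{equation}

Define a curve $\gamma$ and a control $w$ on $(-\infty,T]$ as follows. On
$[\hat t,T]$, we take the \emph{switch line} $\gamma=1-\e^{t-T}$, and $w=0$. For
$t\le\hat t$, we take the \emph{singular arc}
\[
\dot\gamma=\gamma-1+u^\sigma(\gamma)\,,\quad\gamma(\hat t)=1/2\,,\qquad
w=u^\sigma(\gamma)\,.
\]
This backward solution stays in $[1/2,\bar x)$. Hence $w$ is continuous, and on
the whole of $(-\infty,T]$,
\begin{equation}\label{gam}
0\le w\le1-\bar x\,,\qquad \dot\gamma=\gamma-1+w<0\,.
\end{equation}
On the singular arc, $c\gamma w=2\gamma-1$, so that we also have
$\dot\gamma=-\gamma+(1+c\gamma)w$.

\subsection{Tributaries}

The strategy $\us$ and the end $t_1$ of its feeding phase depend on $x_0$.
\begin{itemize}
\item[(a)] If $x_0<\gamma(0)$, use $\us=1$ until $x$ first meets $\gamma$, at a
time $t_0$, and $\us=w$ afterwards. Since $x>0$ for $t>0$ and $\gamma(T)=0$, we
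have $0<t_0<T$. Set $t_1=t_0$.
\item[(b)] If $x_0\ge\gamma(0)$ and $x_0\e^{-t}$ meets $\gamma$ on $[0,\hat t]$,
let $t_0$ be the first meeting time. Use $\us=0$ before $t_0$ and $\us=w$
afterwards. Set $t_1=0$.
\item[(c)] Otherwise, use $\us=0$ throughout. Set $t_1=0$.
\end{itemize}
From now on, $\xs$ and $\lambda$ are the solutions of (\ref{xl}) with $u=\us$.
Note that $0\le\lambda\le1-\e^{t-T}$.

\begin{lemma}\label{l:field}
There is $\kappa_0>0$ with the following properties.
\begin{enumerate}
\item If $t_1>0$, then $\lambda(t_1)=\xs(t_1)$, and on $[0,t_1]$,
\[
\us=1\,,\qquad \dot\lambda=\lambda\,,\qquad 0<\lambda\le\bar x\,,\qquad
\lambda-\xs\ge\kappa_0(t_1-t)\,.
\]
\item On $[t_1,T]$,
\[
\xs\ge\kappa_0\,,\quad \xs\ge\lambda\,,\quad \us(\xs-\lambda)=0\,,\quad
\us\le1-\bar x\,,\quad \dot\lambda\le-\kappa_0\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\e^t(1-\e^{t-T})$ increases up to $\hat t$ and decreases afterwards.
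In cases (a) and (b), we have $\lambda=\gamma$ on $[t_0,T]$ by (\ref{gam}), and
$\xs=\gamma$ on $[t_0,\hat t]$ if $t_0\le\hat t$. After $\max(t_0,\hat t)$, the
control is $0$, so $\e^t\xs$ is constant while $\e^t\gamma$ decreases. Thus
$\xs\ge\lambda$ there.

In case (b), on $[0,t_0]$, both $\xs$ and $\lambda$ decrease to
$\gamma(t_0)\ge1/2$. Hence $\dot x^\star-\dot\lambda=1-\xs-\lambda\le0$, and again
$\xs\ge\lambda$.

In case (c), $\lambda=1-\e^{t-T}$ and $\e^t\xs=x_0$. The maximum of $\e^t\lambda$
on $[0,T]$ is reached at $\max(0,\hat t)$, where $\lambda=\gamma\le\xs$. So
$\xs\ge\lambda$ everywhere.

On $[t_1,T]$, the derivative $\dot\lambda$ equals either the continuous negative
function $\dot\gamma$, or $\lambda-1\le-\e^{-T}$. Also $\xs$ is positive there.
This proves the second assertion.

In case (a), on $[0,t_1]$, we have $\lambda=\gamma(t_1)\e^{t-t_1}\in(0,\bar x]$.
By (\ref{xbar}),
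\[
\frac{\mathrm d}{\mathrm dt}\bigl[\e^{(1-c)t}(\lambda-\xs)\bigr]
=\e^{(1-c)t}(2\lambda-1-c\lambda)\le-c\,\e^{(1-c)t}\lambda(0)^2\,.
\]
Integrating from $t$ to $t_1$ gives the first assertion.
\end{proof}

\section{Global stability}
\subsection{The result}

The advantage of $\us$ in a population $\mu$ is
\[
D(\mu)=J_m(\ub,\us)-\E\,J_m(\ub,v)\,.
\]
Both terms are computed with the resource that $\mu$ itself leaves available.

\begin{theorem}\label{t:main}
Let $c>0$, $T>0$, $n_0>0$ and $p_0\ge0$. There is $\kappa>0$ such that, for every
population $\mu$,
\begin{equation}\label{main}
D(\mu)\ge\kappa\,\E\|v-\us\|^2\,.
\end{equation}
In particular, $D(\mu)>0$ unless $\mu=\delta_{\us}$.
\end{theorem}

\begin{corollary}\label{c:eps}
Let a resident using $\us$ face a fraction $\varepsilon\in[0,1]$ of mutants,
whose strategies have any distribution $\nu$. Let
$u_\varepsilon=(1-\varepsilon)\us+\varepsilon\int v\dd\nu$. Then, with the same
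$\kappa$,
\[
J_m(u_\varepsilon,\us)-\int J_m(u_\varepsilon,v)\dd\nu\ \ge\
\kappa\int\|v-\us\|^2\dd\nu\,.
\]
\end{corollary}

\begin{proof}
For $\varepsilon>0$, apply (\ref{main}) to
$(1-\varepsilon)\delta_{\us}+\varepsilon\nu$ and divide by $\varepsilon$. The case
$\varepsilon=0$ follows by continuity.
\end{proof}

The uninvadability result of \cite{BGMA}, including the uniqueness of the best
reply, is the case where $\varepsilon=0$ and $\nu$ is a Dirac mass.

\subsection{Proof of Theorem \ref{t:main}}

Fix $\mu$, and let $n$ be the resource under $\ub$. Let $q$ be the energy of an
individual using $\us$ in this population:
\[
\dot q=-q+n\us\,,\qquad q(0)=p_0\,.
\]
The functions $\us$, $\xs$ and $\lambda$ do not depend on $\mu$. The functions
$\ub$, $n$ and $q$ do, and $p$ also depends on the individual's strategy $v$.

\subsubsection{The advantage as an integral}

By (\ref{dyn}) and (\ref{xl}),
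\[
\frac{\mathrm d}{\mathrm dt}[\lambda(q-p)]=-(1-\us)(q-p)+\lambda n(\us-v)\,,
\]
and $\lambda(q-p)$ vanishes at $0$ and at $T$. Since
$(1-\us)q-(1-v)p=(1-\us)(q-p)+(v-\us)p$, we obtain
\begin{equation}\label{gap}
D(\mu)=\int_0^Tg(t)\dd t\,,\qquad g=\E\bigl[(v-\us)(p-\lambda n)\bigr]\,.
\end{equation}
The integrand $g$ may be negative. We shall bound it from below by the derivative
of a storage function.

\subsubsection{Two convex functions}

For $r\ge0$ and $\theta>0$, let
\[
\Phi(r)=\begin{cases}\frac12(1-r)^2\,,&r\le1\,,\\[2pt] r-1-\ln r\,,&r\ge1\,,\end{cases}
\qquad
A(\theta)=\begin{cases}\theta\ln\theta-\theta+1\,,&\theta\le1\,,\\[2pt]
2(\sqrt\theta-1)^2\,,&\theta\ge1\,.\end{cases}
\]
Both are $C^2$ with a positive second derivative, and both vanish at $1$ together
with their first derivative. Define
\begin{align*}
G&=r-\theta-\theta\Phi'(r)+\theta A'(\theta)\,,\\
R&=vG+u\bigl[\theta-r-\Phi(r)+r\Phi'(r)+A(\theta)-\theta A'(\theta)\bigr]
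+(1-u)\Phi(r)\,.
\end{align*}

\begin{lemma}\label{l:R}
Let $\beta=\bar x-1/2$. For $r\ge0$, $\theta>0$, $0\le v\le1$ and
$0\le u\le1-\bar x$,
\[
R\ge0\qquad\text{and}\qquad R\ge\beta\Phi(r)-A(\theta)\,.
\]
\end{lemma}

\begin{proof}
The coefficient of $u$ in square brackets is the sum of
\[
\theta-1+A-\theta A'=\begin{cases}0\,,&\theta\le1\,,\\(\sqrt\theta-1)^2\,,&\theta\ge1\,,\end{cases}
\qquad
1-r-\Phi+r\Phi'=\begin{cases}\Phi\,,&r\le1\,,\\-\Phi\,,&r\ge1\,.\end{cases}
\]
Hence $R\ge vG+\Phi$ if $r\le1$, and $R\ge vG+(1-2u)\Phi$ if $r\ge1$. Here
$1-2u\ge2\beta$, and $0<\beta<1/2$. We examine $G$ in four regions.
\begin{itemize}
\item If $r\ge1$ and $\theta\ge1$, then $G=r+\theta/r-2\sqrt\theta\ge0$.
\item If $r\ge1$ and $\theta\le1$, then $G=A+(r-1)(1-\theta/r)\ge0$.
\item If $r\le1$ and $\theta\ge1$, then
$G=(\sqrt\theta-1)^2+(1-r)(\theta-1)\ge0$.
\item If $r\le1$ and $\theta\le1$, then $G=A-(1-r)(1-\theta)$.
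\end{itemize}
In the first three regions, $R\ge2\beta\Phi$. In the last one,
$A\ge(1-\theta)^2/2$ because $A''\ge1$. Thus $G\ge A-2\sqrt{A\Phi}$. This gives
both $G\ge-\Phi$ and $G\ge-\Phi/2-A$, whence $R\ge0$ and $R\ge\Phi/2-A$.
\end{proof}

\subsubsection{After the feeding phase}

On $[t_1,T]$, we compare the population with a monomorphic one that uses $\us$
and starts from the energy $q(t_1)$. Its resource $m$ and its energy $\pi$ are
defined by
\[
\dot m=-c\us m\,,\quad m(t_1)=q(t_1)/\xs(t_1)\,,\qquad \pi=\xs m\,,
\]
so that $\dot\pi=-\pi+m\us$. Set
\[
r=p/\pi\,,\qquad\theta=n/m\,,\qquad
S=\lambda\Bigl[\pi\,\E\Phi(r)+\frac mc A(\theta)\Bigr].
\]

These ratios are bounded uniformly in $\mu$ and $v$. Indeed,
$n_0\e^{-cT}\le n\le n_0$, and $0\le p,q\le p_0+n_0$. Moreover,
$q(t_1)=p_0>0$ if $t_1=0$, and otherwise
\begin{equation}\label{qlow}
q(t)\ge n_0\e^{-(1+c)T}\,t\qquad\text{on }[0,t_1]\,.
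\end{equation}
Hence $m$, $\pi$ and $\theta$ stay in a fixed compact subset of $(0,\infty)$, and
$r$ in a fixed bounded interval. In particular,
\begin{equation}\label{quad}
\Phi(r)\ge\kappa_1(r-1)^2\,,\qquad A(\theta)\ge\kappa_1(\theta-1)^2\,.
\end{equation}

Direct differentiation gives
\begin{align*}
\frac{\mathrm d}{\mathrm dt}[\pi\Phi(r)]
&=-\pi\Phi+m\bigl[v\theta\Phi'+\us(\Phi-r\Phi')\bigr]\,,\\
\frac{\mathrm d}{\mathrm dt}\Bigl[\frac mcA(\theta)\Bigr]
&=-m\bigl[\ub\,\theta A'+\us(A-\theta A')\bigr]\,.
\end{align*}
Since $\dot\lambda-\lambda=-(1-\us)$ and $\ub=\E v$, it follows that
\[
\frac{\dot S}{m}=-(1-\us)\xs\,\E\Phi+\frac{\dot\lambda}{c}A
+\lambda\,\E\bigl[v\theta(\Phi'-A')+\us(\Phi-r\Phi'-A+\theta A')\bigr]\,.
\]
The relation $\us(\xs-\lambda)=0$ of Lemma \ref{l:field} yields
$(1-\us)\xs=(1-\us)\lambda+(\xs-\lambda)$, and also
\[
\frac gm=\lambda\,\E\bigl[(v-\us)(r-\theta)\bigr]+(\xs-\lambda)\,\E[vr]\,.
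\]
Subtracting, with $R$ evaluated at $u=\us$, we get the identity
\begin{equation}\label{key}
\frac{g-\dot S}{m}=(\xs-\lambda)\,\E[vr+\Phi]+\lambda\,\E R-\frac{\dot\lambda}{c}A\,.
\end{equation}
By Lemmas \ref{l:field} and \ref{l:R}, its three terms are nonnegative.

Let $\eta=\min(1,\kappa_0/(2c))$. Then $R\ge\eta R\ge\eta(\beta\Phi-A)$ and
$-\dot\lambda/c\ge2\eta$. Since $\lambda\le1$, the right-hand side of (\ref{key})
is at least $\eta\beta\xs\,\E\Phi+\eta A$. We integrate, using $S(T)=0$ and
(\ref{quad}):
\begin{equation}\label{late}
\int_{t_1}^Tg\dd t\ \ge\ -S(t_1)
+\kappa_2\,\E\int_{t_1}^T\bigl[(r-1)^2+(\theta-1)^2\bigr]\dd t\,.
\end{equation}

\subsubsection{The feeding phase}

It remains to pay for $S(t_1)$. Let
\[
I=I(v)=\int_0^{t_1}(1-v)\dd t
\]
be the feeding time that the individual gives up before $t_1$. We show in the
appendix that, if $t_1>0$,
\begin{equation}\label{early}
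\int_0^{t_1}g\dd t\ \ge\ S(t_1)+\kappa_3\,\E I^2\,.
\end{equation}
If $t_1=0$, then $r(0)=\theta(0)=1$, and all the terms of (\ref{early}) vanish.

\subsubsection{Conclusion}

Adding (\ref{late}) and (\ref{early}) gives
\begin{equation}\label{sum}
D(\mu)\ge\kappa_4\,\E\Bigl[I^2+\int_{t_1}^T\bigl[(r-1)^2+(\theta-1)^2\bigr]\dd t\Bigr].
\end{equation}
Let $W(t)=\int_0^t(v-\us)\dd s$. For $t\le t_1$, we have $|W(t)|\le I$. For
$t\ge t_1$, we have $\xs\dot r=\theta v-r\us$, that is,
\[
v-\us=\xs\dot r+\us(r-1)-v(\theta-1)\,.
\]
An integration by parts gives
\[
W(t)=-I+\bigl[\xs(r-1)\bigr]_{t_1}^t
+\int_{t_1}^t\bigl[(\us-\dot x^\star)(r-1)-v(\theta-1)\bigr]\dd s\,.
\]
Moreover, $0\le q(t_1)-p(t_1)\le n_0I$, so that $|r(t_1)-1|\le CI$. Hence, for
$t\ge t_1$,
\[
|W(t)|\le C\Bigl(I+|r(t)-1|+\int_{t_1}^T\bigl(|r-1|+|\theta-1|\bigr)\dd s\Bigr).
\]
By the Cauchy--Schwarz inequality, $\|v-\us\|^2=\int_0^TW^2\dd t$ is at most a
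constant times the quantity under $\E$ in (\ref{sum}). This proves
(\ref{main}).\qed

\section{Further remarks}
\subsection{The zero-sum game with numerous mutants}

In \cite{BGMA}, uninvadability is rephrased as a zero-sum game between the
resident and a negligible mutant. For a mutant fraction $\varepsilon\in[0,1]$, the
payoff of this game becomes
\[
\Delta_\varepsilon(u,v)=J_m\bigl((1-\varepsilon)u+\varepsilon v,\,v\bigr)
-J_m\bigl((1-\varepsilon)u+\varepsilon v,\,u\bigr)\,.
\]
Corollary \ref{c:eps}, applied with the fractions $\varepsilon$ and
$1-\varepsilon$, gives
\[
\Delta_\varepsilon(\us,v)\le-\kappa\|v-\us\|^2\,,\qquad
\Delta_\varepsilon(u,\us)\ge\kappa\|u-\us\|^2\,.
\]
Hence, for every $\varepsilon$, this game on $\cU\times\cU$ has value $0$, and
$(\us,\us)$ is its only saddle point. Taking $\varepsilon=1/N$ shows that $\us$ is
also the only finite-population ESS, in the sense of Schaffer \cite{Sch}, of a
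group of $N\ge2$ consumers.

\subsection{Polymorphic equilibria}

Call $\mu$ a \emph{$\delta$-equilibrium} if
$J_m(\ub,v')\le\E J_m(\ub,v)+\delta$ for all $v'\in\cU$. For $\delta=0$, this is
the Wardrop condition that almost every individual uses a best reply.

\begin{corollary}\label{c:unique}
The only Wardrop equilibrium is $\delta_{\us}$. Every $\delta$-equilibrium
satisfies $\E\|v-\us\|^2\le\delta/\kappa$.
\end{corollary}

\begin{proof}
Corollary \ref{c:eps} with $\varepsilon=0$ shows that $\delta_{\us}$ is an
equilibrium. A $\delta$-equilibrium has $D(\mu)\le\delta$, and (\ref{main})
applies.
\end{proof}

It is observed in \cite{BGMA} that a singular control cannot be read as the
proportion of individuals that are feeding. Corollary \ref{c:unique} says more.
Suppose that $\us$ follows the singular arc for a positive time. Then no
population of individuals with $\{0,1\}$-valued strategies is an equilibrium,
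whatever its mean strategy.

In that case, the form of (\ref{main}) is also sharp in two respects. First, let
$v=\us+s\phi$, with $\phi\neq0$ bounded and supported in a compact interval inside
the singular phase. There, $p-\lambda n=O(s)$, so $D(\delta_v)=O(s^2)$ by
(\ref{gap}). The exponent $2$ therefore cannot be lowered. Second, rapidly
switching $\{0,1\}$-valued strategies converge to $\us$ in $\cU$, so that their $D$
tends to $0$. The distance therefore cannot be replaced by that of $L^1$ or $L^2$.

\subsection{Selection over many seasons}

Suppose that $c$, $T$, $p_0$ and $n_0$ are the same each season, and that
offspring inherit the strategy of their parent. The distribution of strategies in
season $k$, with mean $\ub_k$, then obeys
\begin{equation}\label{rep}
\mu_{k+1}(\mathrm dv)=\frac{J_m(\ub_k,v)}{\bar J_k}\,\mu_k(\mathrm dv)\,,\qquad
\bar J_k=\int J_m(\ub_k,v)\dd\mu_k\,.
\end{equation}
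Let $f(v)=J_m(\us,v)$ and $\ell(u)=c\max_t|\int_0^t(u-\us)\dd s|\le cT$. The
resources under $u$ and under $\us$ differ by a factor of at most $\e^{\ell(u)}$.
Since $p=p_0\e^{-t}+\int_0^t\e^{s-t}nv\dd s$, we get
\begin{equation}\label{comp}
\e^{-\ell(u)}f(v)\le J_m(u,v)\le\e^{\ell(u)}f(v)\,.
\end{equation}
So (\ref{rep}) is defined for all $k$ as soon as $\mu_0$ is \emph{viable}, meaning
that $\bar J_0>0$. By Corollary \ref{c:eps}, $f(\us)>f(v)\ge0$ for $v\ne\us$.

\begin{theorem}\label{t:sel}
Let $\mu_0$ be viable. The solution of (\ref{rep}) converges weakly to
$\delta_{\us}$ if and only if $\us$ belongs to the support of $\mu_0$. In that
case, for every nonempty closed set $K\subset\cU$ not containing $\us$,
\[
\limsup_{k\to\infty}\mu_k(K)^{1/k}\le\frac{\max_Kf}{f(\us)}<1\,.
\]
\end{theorem}

\begin{proof}
Supports cannot grow under (\ref{rep}), so the condition is necessary. Suppose
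that it holds. We begin with the classical device of following the logarithm of
the frequency of the superior strategy, applied here to a neighbourhood of it.

Let $\eta>0$. The function $J_m$ is uniformly continuous, and $J_m(\cdot,\us)$ is
bounded away from $0$. So there is a ball $B$ around $\us$ on which
$J_m(u,v)\ge\e^{-\eta}J_m(u,\us)$ for all $u$. Then $\mu_0(B)>0$, and
\[
1\ge\mu_k(B)\ge\mu_0(B)\,\e^{-k\eta}\prod_{j<k}\frac{J_m(\ub_j,\us)}{\bar J_j}\,.
\]
Let $M=\max J_m$. By $\ln s\ge1-1/s$, Theorem \ref{t:main} and Jensen's inequality,
\[
\ln\frac{J_m(\ub_j,\us)}{\bar J_j}\ge\frac{D(\mu_j)}{M}
\ge\frac\kappa M\|\ub_j-\us\|^2\,.
\]
As $\eta$ is arbitrary, $\sum_{j<k}\|\ub_j-\us\|^2=o(k)$. The function $\ell$ is
bounded, continuous, and zero at $\us$. Hence also $\sum_{j<k}\ell(\ub_j)=o(k)$.

Now choose $\alpha$ with $\max_Kf<\alpha<f(\us)$. The set $O=\{f>\alpha\}$ is an
open neighbourhood of $\us$, so $\mu_0(O)>0$. By (\ref{comp}),
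\[
\mu_k(K)\le\frac{\mu_k(K)}{\mu_k(O)}\le\frac1{\mu_0(O)}
\Bigl(\frac{\max_Kf}{\alpha}\Bigr)^k\exp\Bigl(2\sum_{j<k}\ell(\ub_j)\Bigr).
\]
Take $k$-th roots, let $k\to\infty$, and then let $\alpha\uparrow f(\us)$. The
resulting bound implies weak convergence.
\end{proof}

\subsection{Monotonicity and concavity}\label{s:general}

For constant strategies $u$ and $v$,
\[
J_m(u,v)=(1-v)p_0(1-\e^{-T})+v(1-v)\psi(u)\,,\qquad
\psi(u)=n_0\int_0^T\e^{-cut}(1-\e^{t-T})\dd t\,.
\]
Since $\psi$ is strictly decreasing,
\[
J_m(1,1)-J_m(1,\tfrac12)-J_m(\tfrac12,1)+J_m(\tfrac12,\tfrac12)
=\tfrac14\bigl[\psi(\tfrac12)-\psi(1)\bigr]>0\,.
\]
Submodularity for the pointwise order would make this quantity nonpositive, and so
would monotonicity in the sense of \cite{LL,HS}. Both fail for all parameter
values.

Finally, substituting $v=(\dot p+p)/n$ and integrating by parts shows that the
quadratic part of $J_m(u,\cdot)$, as a function of $p$, is
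\[
-\frac{p(T)^2}{2n(T)}-\int_0^T\Bigl(1-\frac{cu}2\Bigr)\frac{p^2}{n}\dd t\,.
\]
If $c>2$ and $t_1>0$, this is positive for $u=\us$ on nonzero variations of $p$
supported in $(0,t_1)$. The problem of a rare mutant is then not concave.

\appendix
\section{Storage on feeding tributaries}

We prove (\ref{early}). Assume $t_1>0$, and work on $(0,t_1]$, where $\us=1$ and
$\dot\lambda=\lambda$.

\subsection{The storage function}

Here $\dot q=-q+n$, so that $q>0$ and $0\le p\le q$. The ratio $y=q/n$ satisfies
\[
\dot y=1-y+c\ub y\,,\qquad\text{while}\qquad\dot x^\star=1-\xs+c\xs\,,
\]
with the same initial value. By comparison and Lemma \ref{l:field},
\[
0<y\le\xs\le\lambda\le\bar x<1\,.
\]
Set
\[
r=\frac pq\in[0,1]\,,\qquad z=\frac y\lambda\,,\qquad
L=\ln\frac{\xs}{y}\ge0\,,\qquad h=\frac1y-\frac1{\xs}\ge0\,,
\]
and
\[
S_0=\lambda q\,\E\Phi(r)+\frac{1}{2c}\,n(\lambda-y)L\,.
\]
We have $S_0(t)\to0$ as $t\to0$. This is clear if $p_0>0$. If $p_0=0$, it holds
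because $q\to0$, and $\xs$ and $y$ are both $t+O(t^2)$.

At $t_1$, we have $\lambda=\xs$ and $\pi=q$. So the two definitions of $r$ agree,
and $\theta=\xs/y\ge1$. Apply the inequality $-\ln s\ge2(1-s)/(1+s)$, valid for
$0<s\le1$, to $s=\theta^{-1/2}$:
\[
\frac{A(\theta)}{\theta}=2(1-s)^2\le\frac12\Bigl(1-\frac1\theta\Bigr)\ln\theta\,.
\]
Since $m=n/\theta$, this reads $\lambda mA(\theta)\le n(\lambda-y)L/2$. Hence
\begin{equation}\label{junction}
S_0(t_1)\ge S(t_1)\,.
\end{equation}

\subsection{The dissipation inequality}

We have $g=\lambda n\,\E[(1-v)(1-rz)]$, and
\[
\frac{\mathrm d}{\mathrm dt}[\lambda q\Phi(r)]
=\lambda n\bigl[v\Phi'+\Phi-r\Phi'\bigr]
=\frac{\lambda n}2\bigl[(1-v)(1-r^2)-v(1-r)^2\bigr]\,.
\]
Therefore,
\begin{align*}
g-\frac{\mathrm d}{\mathrm dt}\bigl[\lambda q\,\E\Phi(r)\bigr]
&=\frac{\lambda n}2\,\E\bigl[(1-v)(1-z^2)+(1-v)(r-z)^2+v(1-r)^2\bigr]\\
&\ge\frac n2(1-\ub)(\lambda-y)(1+z)\,.
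\end{align*}
For the second term of $S_0$, we use
\[
\dot L=c(1-\ub)-h\,,\qquad
\frac{\mathrm d}{\mathrm dt}[n(\lambda-y)]=n(\lambda+y-1-c\ub\lambda)\,.
\]
Altogether, $g-\dot S_0\ge nQ/(2c)$, where
\[
Q=c(1-\ub)(\lambda-y)z+(\lambda-y)h+c\ub\lambda L-(\lambda+y-1)L\,.
\]
We claim that
\begin{equation}\label{Q}
Q\ge c(1-\bar x)(1-\ub)(\lambda-y)\,y\,.
\end{equation}
Note first that $L\le\xs/y-1$, which gives both $L\le h$ and
$L\le(\lambda-y)/y$.

If $y\le1/2$, then $\lambda+y-1\le\lambda-y$, so that
$(\lambda+y-1)L\le(\lambda-y)h$. Thus $Q\ge c(1-\ub)(\lambda-y)z$, and (\ref{Q})
follows from $z\ge y$.

If $y>1/2$, then $\lambda>1/2$ too. By (\ref{xbar}),
\[
\lambda+y-1\le2\lambda-1\le c\lambda(1-\lambda)\le c/4\,.
\]
Hence
\[
Q\ge c(1-\ub)\Bigl[(\lambda-y)\frac y\lambda-\frac L4\Bigr]
+c\ub\Bigl(\lambda-\frac14\Bigr)L\,.
\]
The last term is nonnegative, and $L/4\le(\lambda-y)/(4y)\le(\lambda-y)y$. Since
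$1/\lambda-1\ge1-\bar x$, we obtain (\ref{Q}) again.

\subsection{Integration}

Recall that $ny=q$ and $\lambda-y\ge\lambda-\xs\ge\kappa_0(t_1-t)$. With
(\ref{qlow}) and (\ref{Q}), this gives
\[
g-\dot S_0\ge\kappa_5\,t(t_1-t)\,\E(1-v)\,.
\]
Fix $v$. The set of times at distance less than $I/4$ from $\{0,t_1\}$ has measure
$I/2$ in $[0,t_1]$. Outside this set, $t(t_1-t)\ge t_1I/8$, and the integral of
$1-v$ is at least $I/2$. Thus
\[
\int_0^{t_1}t(t_1-t)(1-v)\dd t\ge\frac{t_1I^2}{16}\,.
\]
The function $S_0$ is Lipschitz on compact subintervals of $(0,t_1]$ and tends to
$0$ at $0$. Integrating and using (\ref{junction}), we conclude that
\[
\int_0^{t_1}g\dd t\ge S_0(t_1)+\frac{\kappa_5t_1}{16}\,\E I^2
\ge S(t_1)+\frac{\kappa_5t_1}{16}\,\E I^2\,,
\]
which is (\ref{early}).\qed

\end{document}
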